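# Sharp thresholds for chi-square goodness-of-fit tests of ReLU networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shapiro, Xie and Zhang proved that the least squares residual of a smooth model is asymptotically $\chi^2$. In simulations their test also worked for one-hidden-layer ReLU networks, which their theory does not cover. We determine how far this extension goes. Consider a network with a fixed number $r$ of hidden nodes, $m\ge Cd$ Gaussian inputs in dimension $d\to\infty$, and noise variance $\sigma^2/N$. We show that the fit absorbs an excess of order $d^{3/2}/\sqrt{Nm}$ degrees of freedom beyond its $dr$ parameters, and we find the exact constant when $d/m\to0$. As a result, the $\chi^2_{m-dr}$ law of the residual holds if and only if $Nm^2\gg d^3$, and the $\chi^2_{dr}$ law of the likelihood ratio holds if and only if $Nm\gg d^2$. For sigmoid networks the weaker conditions $N^2m^3\gg d^4$ and $Nm\gg d^{3/2}$ suffice, and they are necessary when the weights are orthogonal.

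## I. Introduction

Counting parameters is the usual way to calibrate a goodness-of-fit test. Shapiro, Xie and Zhang [1] justify it for non-linear models whose image is a $\mathcal C^2$ manifold near the truth. If the dimensions are fixed and the noise variance $\sigma^2/N$ tends to zero, the normalized residual has a $\chi^2$ limit whose degrees of freedom equal the codimension. One of their applications is to test the number of hidden nodes in a neural network.

The ReLU activation falls outside this theory. Nevertheless, [1, Section V-D] applies the test to ReLU networks with Gaussian inputs, reports that it performs well, and leaves the observation unexplained. Local geometry cannot settle the question. A ReLU model is affine near the true parameter, so every curvature correction computed there vanishes. The difficulty lies in the many folds of the model that the estimator can reach when the dimension is large.

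In this paper we compute the combined effect of these folds. This gives lower bounds on the sample size that the $\chi^2$ laws require, together with matching upper bounds. With $m$ inputs in dimension $d$ and $r$ hidden nodes, the necessary and sufficient conditions are as follows.

| Activation | Residual is $\chi^2_{m-dr}$ | Likelihood ratio is $\chi^2_{dr}$ |
|---|---|---|
| ReLU | $Nm^2\gg d^3$ | $Nm\gg d^2$ |
| Sigmoid | $N^2m^3\gg d^4$ | $Nm\gg d^{3/2}$ |

Necessity in the second row requires an explicit constant to be nonzero, as it is for orthogonal weights. For $N=1$, the residual test needs $m\gg d^{3/2}$ with ReLU and only $m\gg d^{4/3}$ with the sigmoid. Both networks are estimated consistently as soon as $m\gg d$.

The closest earlier work concerns smooth models. Beale [2] derived the curvature correction for non-linear regression in fixed dimension, and our sigmoid constant is a high-dimensional form of his. Portnoy [3] proved Wilks' theorem for regular exponential families when the sample size dominates the $3/2$ power of the dimension. The sigmoid likelihood ratio has this exponent, whereas the ReLU one does not. Necessary and sufficient conditions for tests on means and covariances are given in [4], and logistic regression with proportional dimensions is treated in [5]. Spokoiny's finite-sample expansions [6], [7] give sufficient conditions, including for neural networks.

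For models with kinks, the $\chi^2$ limit in identifiable segmented regression of fixed dimension goes back to Feder [8]. Estimation rates for the ReLU model considered here appear in [9]. That a non-convex fit can use more degrees of freedom than it has parameters is known from subset selection [10]. We know of no earlier determination of this excess, or of the critical sample size, for ReLU networks. The failure we find differs from the one caused by redundant hidden nodes [11], since our networks are identifiable and have nonsingular Fisher information.

Section II describes the model. Section III states the main results, and Section IV applies them to level, coverage and power. Section V concludes. The proofs are in the Appendix.

We identify a $d\times r$ matrix with the vector of its stacked columns. The Euclidean, operator and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. We write $a\gg b$ for $a/b\to\infty$, and $\Phi$ for the standard normal distribution function. Scalar functions act on vectors coordinatewise.

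## II. Background

Let $q$ be the ReLU, $q(t)=\max(t,0)$ with $q'(t)=\mathbf 1\{t>0\}$, or the sigmoid, $q(t)=1/(1+e^{-t})$. For $U=(u_1,\dots,u_r)\in\mathbb R^{d\times r}$ define
$$f_U(x)=\sum_{j=1}^r q(u_j^\top x),\qquad G(U)=(f_U(x_1),\dots,f_U(x_m)),$$
where the $x_i$ are independent $\mathcal N(0,I_d)$ vectors. This is the network model of [1]. We observe
$$\hat y=G(U^*)+\nu\xi,\qquad \nu=\sigma N^{-1/2},\tag{1}$$
where $N\ge1$ is real and $\xi\sim\mathcal N(0,I_m)$ is independent of the inputs.

The number $r$, the positive definite Gram matrix $\Gamma=U^{*\top}U^*$ and the known value $\sigma>0$ are fixed. Positive constants $c,C$ depend only on these and may change from line to line. Probabilities refer to both the inputs and the noise.

The statistics of [1] are
$$T_N=\nu^{-2}\inf_U\|\hat y-G(U)\|^2,\qquad T_N'=\nu^{-2}\|\hat y-G(U^*)\|^2,$$
where the nested model is the single point $U^*$. Thus $T_N$ tests the fit, and $T_N'-T_N$ is the likelihood ratio statistic that defines a confidence region for the network.

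Let $J(U)$ be the $m\times dr$ matrix with rows $(q'(U^\top x_i)\otimes x_i)^\top$. Put $J=J(U^*)$, and let $P$ be the orthogonal projection onto the column space of $J$.

**Definition II.1 (Excess).** The excess of the fit is $\Delta=\|(I-P)\xi\|^2-T_N$.

By definition,
$$T_N=\|(I-P)\xi\|^2-\Delta,\qquad T_N'-T_N=\|P\xi\|^2+\Delta.\tag{2}$$
Given inputs for which $J$ has rank $dr$, the two squared norms are exactly $\chi^2_{m-dr}$ and $\chi^2_{dr}$.

**Definition II.2 (Calibration).** Along a sequence of triples $(d,m,N)$, the statistic $T_N$ is calibrated if its Kolmogorov distance from $\chi^2_{m-dr}$ tends to zero. Calibration of $T_N'-T_N$ is defined in the same way with $\chi^2_{dr}$.

## III. Test statistics for networks

### A. Expansion of the excess

Put $p=1$ for the ReLU and $p=2$ for the sigmoid, and let
$$\beta=\frac dm,\qquad s=\nu\sqrt\beta,\qquad \Lambda=d\,s^p.$$
The number $s$ is the order of the estimation error. Explicitly, $\Lambda=\sigma d^{3/2}/\sqrt{Nm}$ for the ReLU and $\Lambda=\sigma^2d^2/(Nm)$ for the sigmoid.

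For $a\sim\mathcal N(0,\Gamma)$ let $A=\mathbb E[q'(a)q'(a)^\top]$. This matrix is positive definite (Lemma 1), and we put $\Sigma=A^{-1}$. For the ReLU define
$$\kappa=\frac1{3\pi}\sum_{j=1}^r\frac{\Sigma_{jj}^{3/2}}{\Gamma_{jj}^{1/2}}>0.\tag{3}$$
For the sigmoid let $B=\mathbb E[q''(a)q''(a)^\top]$ and $\psi(a)=\frac12\sum_j\Sigma_{jj}q''(a_j)$, and define
$$\kappa=\frac12\sum_{j,l}B_{jl}\Sigma_{jl}^2-\min_{(t_{jl})}\mathbb E\Big(\psi(a)-\sum_{j,l}t_{jl}\,q'(a_j)a_l\Big)^2.\tag{4}$$
If $\Gamma$ is diagonal, then so is $B$, because $q''$ is odd. Taking $t_{jl}=0$ in (4) then gives $\kappa\ge\frac14\sum_jB_{jj}\Sigma_{jj}^2>0$.

**Theorem III.1 (Excess degrees of freedom).** *There are constants $\beta_0,d_0>0$ such that the following holds whenever $d\ge d_0$, $\beta\le\beta_0$ and $N\ge1$. The matrix $J$ has rank $dr$ with probability at least $1-Ce^{-cd}$. Moreover, there is an event $\mathcal E$ with $\mathbb P(\mathcal E^c)\le C(\sqrt s+e^{-cd})$ and*
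$$\mathbb E\big[\,|\Delta-\kappa\Lambda|\,\mathbf 1_{\mathcal E}\big]\le C\big(\eta\Lambda+\sqrt\Lambda\big),\qquad \eta=\beta^{1/24}+d^{-1/24}.\tag{5}$$

The exponent $1/24$ has not been optimized.

**Remark III.1.** The proof explains the sign of (3). The linearized estimator moves each pre-activation by about $s$, so a fraction of order $s$ of the inputs cross a kink. These crossings increase the residual by $2\kappa\Lambda$. They also change the corresponding rows of the Jacobian, and refitting along the new tangent space reduces the residual by $3\kappa\Lambda$. The main technical step is to show that all further crossings are negligible, uniformly over the parameter.

### B. Sharp thresholds

**Theorem III.2.** *There is a constant $C_0$ such that the following holds along every sequence with $d\to\infty$ and $m\ge C_0d$.*

*(i) For the ReLU, $T_N$ is calibrated if and only if $Nm^2\gg d^3$, and $T_N'-T_N$ is calibrated if and only if $Nm\gg d^2$.*

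*(ii) For the sigmoid, $T_N$ is calibrated if $N^2m^3\gg d^4$, and $T_N'-T_N$ is calibrated if $Nm\gg d^{3/2}$. Both conditions are necessary when $\kappa\ne0$, in particular when $\Gamma$ is diagonal.*

For example, if $m$ is a large constant multiple of $d$, the residual test needs $N\gg d$ replications with the ReLU, whereas $N\gg\sqrt d$ suffice with the sigmoid.

## IV. Applications to ReLU networks

In this section $q$ is the ReLU, $\alpha\in(0,1)$ is fixed, and all limits are taken with $d\to\infty$ and $d/m\to0$.

### A. Level and coverage

**Proposition IV.1.** *(i) If $\sigma d^{3/2}/(m\sqrt N)\to\lambda\in[0,\infty]$, the nominal level-$\alpha$ test based on $T_N$ rejects the true model with limiting probability*
$$\Phi\big(\Phi^{-1}(\alpha)-\kappa\lambda/\sqrt2\big).$$

*(ii) If $\sigma d/\sqrt{Nm}\to\lambda\in[0,\infty]$, the nominal $1-\alpha$ confidence region based on $T_N'-T_N$ has limiting coverage*
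$$\Phi\big(\Phi^{-1}(1-\alpha)-\kappa\lambda/\sqrt{2r}\big).$$

*(iii) Let $\hat\kappa$ be (3) evaluated at the Gram matrix of a least squares estimator. If $\lambda<\infty$, then $T_N+\hat\kappa\Lambda$ is calibrated in case (i), and $T_N'-T_N-\hat\kappa\Lambda$ is calibrated in case (ii).*

In particular, for $N=1$ and $d\ll m\ll d^2$, the estimator is consistent but the coverage of the confidence region tends to zero.

### B. Power

When a drift $N^{-1/2}\gamma$ is added to (1), the approximation in [1, Theorem III.1] is a noncentral $\chi^2_{m-dr}$ law with noncentrality $\sigma^{-2}\|(I-P)\gamma\|^2$. Below the threshold, the excess can hide a drift that this formula predicts to be easily detected.

**Proposition IV.2.** *Suppose that $Nm^2\ll d^3$. Let $\gamma\sim\mathcal N(0,\epsilon\sigma^2I_m)$ be independent of the inputs and the noise, with $\epsilon=\kappa\Lambda/(2m)$. Then the power predicted by the noncentral $\chi^2$ law tends to one in probability, while the actual rejection probability tends to zero.*

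### C. The experiment of Shapiro, Xie and Zhang

For $\Gamma=I_r$ we have $A=(I+\mathbf 1\mathbf 1^\top)/4$, and hence
$$\kappa=\frac{8r}{3\pi}\Big(\frac r{r+1}\Big)^{3/2}.$$
The ReLU experiment of [1] uses $d=50$, $m=1000$, noise standard deviation $0.1$ and standard normal weights. By homogeneity, this corresponds roughly to $\Gamma=I_r$ and $\nu=0.1/\sqrt{50}$. For $r=6$ the leading term is $\kappa\Lambda\approx0.64$, against a $\chi^2$ standard deviation of about $37$. The calculation is only indicative, since these dimensions need not satisfy our hypotheses, but it agrees with the good performance reported there.

## V. Conclusions

The $\chi^2$ theory of [1] extends to ReLU networks of growing dimension exactly up to the thresholds of Theorem III.2. The kinks produce an excess of first order in the estimation error, while for the sigmoid the excess is of second order.

Our results assume Gaussian inputs, a fixed number of nodes, a known noise variance and a global least squares fit. We identify the leading constant only when $d/m\to0$. Its dependence on a fixed ratio $m/d$, and the behavior of the test when $m$ is close to $dr$, remain open.

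## Appendix

We take $d_0\ge2r$ large and $\beta_0$ small, adjusting them finitely many times. Put
$$L=4\sqrt{\log(e/\beta)},\qquad \theta=\sqrt\beta+d^{-1/2}.$$
We repeatedly use $s\le\sigma\sqrt\beta$, $\theta^{1/4}\le\eta$ and $\nu^2\Lambda=ms^{2+p}$.

Let $X$ be the matrix with rows $x_i^\top$, and let $X_S$ consist of the rows indexed by $S$. Put $a_i=U^{*\top}x_i$, $w_i=q'(a_i)$ and
$$M=\mathbb E[(w_iw_i^\top)\otimes(x_ix_i^\top)].$$
Let $\Pi$ project onto the orthogonal complement of the columns of $U^*$. Since $\Pi x_i$ is centered and independent of $a_i$,
$$M(I_r\otimes\Pi)=(I_r\otimes\Pi)M=A\otimes\Pi.\tag{6}$$

Besides Gaussian concentration, the Sudakov–Fernique inequality and Sauer's lemma [12], we use three standard facts.

**(F1)** [13, Remark 5.40]. Consider $m\ge n$ i.i.d. vectors in $\mathbb R^n$ with sub-Gaussian norm at most $C$. With probability at least $1-2e^{-cn}$, their empirical second moment matrix is within $C\sqrt{n/m}$ of its mean in operator norm.

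**(F2)** [12, Chapter 8]. Intersections of $4r$ half-spaces in $\mathbb R^d$ have VC dimension at most $Cd$. Hence, with probability at least $1-2e^{-d}$, their empirical and true measures differ uniformly by at most $C\sqrt\beta$.

**(F3)** [14]. Let $\varepsilon_i$ be independent uniform signs, and suppose $|\phi_i(v)-\phi_i(v')|\le|\tilde\phi_i(v)-\tilde\phi_i(v')|$ for all $i,v,v'$. Then, for any function $H$,
$$\mathbb E\sup_v\Big\{\sum_i\varepsilon_i\phi_i(v)-H(v)\Big\}\le\mathbb E\sup_v\Big\{\sum_i\varepsilon_i\tilde\phi_i(v)-H(v)\Big\}.$$

### A. Localizing the global minimizer

Let $\operatorname{dist}(U)$ be the least distance from $U^*$ to a column permutation of $U$. Put $\omega(U)=\operatorname{dist}(U)$ for the ReLU and $\omega(U)=\min\{1,\operatorname{dist}(U)\}$ for the sigmoid.

**Lemma 1.** *We have $cI\preceq M\preceq CI$, and hence $A\succeq cI$. For every $U$, there is an intersection of $4r$ half-spaces, of Gaussian measure at least $c$, on which $|f_U-f_{U^*}|\ge c\,\omega(U)$.*

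*Proof.* Each assertion involves at most $2r$ vectors of $\mathbb R^d$ at a time. By rotation invariance we may take $d=2r$ and fix $U^*$.

For $v\in\mathbb R^{d\times r}$ let $\dot f_v(x)=\sum_jq'(u_j^{*\top}x)v_j^\top x$. We claim that $\dot f_v=0$ almost everywhere forces $v=0$. For the ReLU, restrict to the nonempty open cone where only node $j$ is active; there $\dot f_v(x)=v_j^\top x$. For the sigmoid, replace $x$ by $x+tx'$, where $u_j^{*\top}x'=0$ and $u_l^{*\top}x'=1$ for $l\ne j$. As $t\to\infty$ the terms with $l\neq j$ vanish, which forces $v_j^\top x=0$. Since $v^\top Mv=\mathbb E\dot f_v^2$, the first assertion follows, with (6) giving the bound on $A$.

Suppose the second assertion fails for $U_n$ with $c=1/n$. Permute the columns so that $\operatorname{dist}(U_n)=\|U_n-U^*\|$. We find a subsequence along which $(f_{U_n}-f_{U^*})/\omega(U_n)$ converges to a nonzero function, locally uniformly off finitely many hyperplanes. One small cube then works for all large $n$ in the subsequence, a contradiction.

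If $\operatorname{dist}(U_n)\to0$, a subsequential limit is $\dot f_v$ with $\|v\|=1$. If $q$ is the ReLU and $\operatorname{dist}(U_n)\to\infty$, a subsequential limit is $f_v$ with $\|v\|=1$. Both are nonzero.

In the remaining case we may assume that $\omega(U_n)$ has a finite positive limit and that
$$f_{U_n}(x)\to\sum_{j\in S}q(u_j^\top x)+\sum_{j\notin S}\mathbf 1\{v_j^\top x>0\}.$$
Here $S$ indexes the convergent columns, and the second sum can occur only for the sigmoid. Suppose this limit equals $f_{U^*}$ off the hyperplanes. By continuity, the second sum is then constant.

If a sum of continuous ridge functions in pairwise non-parallel directions is constant, each of them is a polynomial. Indeed, finite differences in suitable directions remove all the others (cf. [15]). Since $q$ is not a polynomial, each $u_j^*$ is parallel to a nonzero $u_l$ with $l\in S$. Thus $|S|=r$, and $u_j=t_ju_j^*$ after a permutation. By linear independence, $q(t_jt)-q(t)$ is constant in $t$, so $t_j=1$. This gives $\omega(U_n)\to0$, a contradiction. ∎

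For $h\in\mathbb R^{d\times r}$, let $S(h)$ be the set of $i$ such that $|a_{ij}|\le\beta^{1/3}$ or $|x_i^\top h_j|>\beta^{1/3}$ for some $j$.

**Lemma 2.** *There is an event $\mathcal A$, determined by $X$ and of probability at least $1-Ce^{-cd}$, on which the following hold.*

*(a) $\|X\|_{\rm op}\le C\sqrt m$. For every $v\in\mathbb R^d$, the set $S=\{i:|x_i^\top v|>L\|v\|\}$ satisfies $\|X_S\|_{\rm op}^2\le dL^2$.*

*(b) $\|J^\top J/m-M\|_{\rm op}\le C\sqrt\beta$. In particular, $cmI\preceq J^\top J\preceq CmI$.*

*(c) If $\|h\|\le\beta^{1/3}/L$, then both $\|X_{S(h)}\|_{\rm op}$ and $\|J(U^*+h)-J\|_{\rm op}$ are at most $C\beta^{1/6}\sqrt m$.*

*(d) $\|G(U)-G(U^*)\|^2\ge cm\,\omega(U)^2$ for every $U$.*

*Proof.* (a) For a fixed $S$,
$$\mathbb P\big(\|X_S\|_{\rm op}>\sqrt{|S|}+\sqrt d+t\big)\le e^{-t^2/2}.$$
This bounds $\|X\|_{\rm op}$. A union bound over at most $(e/\beta)^d$ sets also gives $\|X_S\|_{\rm op}^2\le dL^2$ for all $|S|\le d$, with probability at least $1-e^{-d}$. On this event, fewer than $d$ indices can satisfy $|x_i^\top v|>L\|v\|$.

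(b) Apply (F1) to the vectors $w_i\otimes x_i$, and use Lemma 1.

(c) The vectors $\mathbf 1\{|a_{ij}|\le\beta^{1/3}\}x_i$ have second moment matrix at most $C\beta^{1/3}I$. By (F1) and (a),
$$\|X_{S(h)}\|_{\rm op}^2\le Cm\beta^{1/3}+rdL^2\le Cm\beta^{1/3}.$$
For $i\notin S(h)$, each $q'(a_{ij}+x_i^\top h_j)$ differs from $q'(a_{ij})$ by at most $\beta^{1/3}$. For $i\in S(h)$ it differs by at most $1$. This gives the second bound.

(d) This is the small-ball argument of [16]. By (F2), every set supplied by Lemma 1 contains at least $cm$ inputs. ∎

**Lemma 3.** *With probability at least $1-Ce^{-cd}$, a least squares estimator $\hat U$ exists, and every such estimator satisfies $\operatorname{dist}(\hat U)\le Cs$.*

*Proof.* Condition on $X$ in $\mathcal A$. By Lemma 2(d), any $U$ that fits at least as well as $U^*$ satisfies
$$cm\,\omega(U)^2\le2\nu\langle\xi,G(U)-G(U^*)\rangle.\tag{7}$$
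The map $G$ is $C\sqrt m$-Lipschitz. By Sudakov–Fernique and Gaussian concentration, for each integer $l\ge0$,
$$\sup_{\operatorname{dist}(U)\le2^ls}\langle\xi,G(U)-G(U^*)\rangle\le C2^ls\sqrt{md(l+1)}$$
except with probability $e^{-d(l+1)}$. Assume that all these bounds hold. If $\omega(U)=\operatorname{dist}(U)\in(2^{l-1}s,2^ls]$, then (7) gives $2^l\le C\sqrt{l+1}$, so $l\le C$.

It remains to exclude $\operatorname{dist}(U)>1$ for the sigmoid. Each node is an average of indicators of half-spaces, since $q(u^\top x)=\int_0^1\mathbf 1\{q(u^\top x)>t\}\,dt$. Half-spaces cut out at most $(e/\beta)^{2d}$ subsets of the inputs. A union bound gives $\sup_U|\langle\xi,G(U)\rangle|\le CL\sqrt{md}$, except with probability $2e^{-d}$. Then (7) implies $c\le CLs$, which is false for small $\beta_0$.

All competitors of $U^*$ therefore lie in the compact set $\{\operatorname{dist}\le Cs\}$, where the minimum is attained. ∎

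### B. The linearized estimator

We realize the noise as follows. Let $X$, $\zeta\sim\mathcal N(0,I_{dr})$ and $g\sim\mathcal N(0,I_m)$ be independent. Set
$$\xi=J(J^\top J)^{-1/2}\zeta+(I-P)g$$
on $\mathcal A$, and $\xi=g$ elsewhere. Then $\xi$ is standard normal and independent of $X$. On $\mathcal A$, the estimator and residual of the linearized model are
$$\hat h=\nu(J^\top J)^{-1/2}\zeta,\qquad \mathbf e=\nu(I-P)g.$$
Let $\mathcal B=\mathcal A\cap\{\|\zeta\|^2\le4dr\}$, and write $\mathbb E_*[\,\cdot\,]=\mathbb E[\,\cdot\,\mathbf 1_{\mathcal B}]$. We have $\mathbb P(\mathcal B^c)\le Ce^{-cd}$, and $\|\hat h\|\le Cs$ on $\mathcal B$.

The displacement of the $i$th pre-activation vector is $b_i=\hat h^\top x_i\in\mathbb R^r$. We compare these displacements with independent ones. Viewing $\zeta$ as a $d\times r$ matrix, put
$$Z=\Pi\zeta,\qquad O=Z(Z^\top Z)^{-1/2},\qquad b_i^0=s\Sigma^{1/2}O^\top x_i.$$
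Given $\zeta$, the pairs $(a_i,b_i^0)$ are i.i.d., with $a_i\sim\mathcal N(0,\Gamma)$ independent of $b_i^0\sim\mathcal N(0,s^2\Sigma)$. Define
$$\bar Y_i=1+\|a_i\|+\frac{\big|\|x_i\|^2-d\big|}{\sqrt d},\qquad Y_i=\bar Y_i+\frac{\|b_i\|+\|b_i^0\|}s+\frac{\|b_i-b_i^0\|}{s\theta}.$$
Note that $\|x_i\|^2/d\le\bar Y_i$.

**Lemma 4.** *For every fixed $n\geq 1$,*
$$\mathbb E_*Y_i^n\le C_n,\qquad \mathbb E_*\big[Y_i^n\mathbf 1\{|a_{ij}|\le2sY_i\}\big]\le C_ns.\tag{8}$$
*For every $t\ge s\sqrt\theta$,*
$$\mathbb E_*\big[(1+\|x_i\|^2/d)\,\mathbf 1\{|a_{ij}+b_{ij}|\le t\}\big]\le Ct.\tag{9}$$

*Proof.* Condition on $X$ in $\mathcal A$, and let $b_i^1=sd^{-1/2}\Sigma^{1/2}Z^\top x_i$. By the definition of $\hat h$ and by (6),
$$b_i=\frac s{\sqrt d}(I_r\otimes x_i)^\top(J^\top J/m)^{-1/2}\zeta,\qquad b_i^1=\frac s{\sqrt d}(I_r\otimes\Pi x_i)^\top M^{-1/2}\zeta.$$
By Lemma 2(b), the two inverse square roots differ by at most $C\sqrt\beta$ in operator norm. So $b_i-b_i^1$ is centered Gaussian, with standard deviations at most
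$$Csd^{-1/2}\big(\sqrt\beta\|x_i\|+\|a_i\|\big)\le Cs\theta\bar Y_i.$$
Also,
$$b_i^1-b_i^0=s\Sigma^{1/2}\big((Z^\top Z/d)^{1/2}-I\big)O^\top x_i.$$
The matrix in parentheses has $L^n$ norm at most $C_nd^{-1/2}$. Each column of $O$ is uniform on the unit sphere of a space of dimension $d-r$, so $O^\top x_i$ has $L^n$ norm at most $C_n\|x_i\|/\sqrt d$. Hence $\mathbb E[Y_i^n\mid X]\le C_n\bar Y_i^n$, which gives the first bound in (8).

For the second, use
$$\mathbf 1\{|a_{ij}|\le2sY_i\}\le4Y_i^2\min\{1,s^2/a_{ij}^2\}.$$
The function $\mathbb E[\bar Y_i^{n+2}\mid a_{ij}=t]$ grows at most polynomially in $t$, uniformly in $d$. Its product with the density of $a_{ij}$ is therefore bounded. Since $\int\min\{1,s^2/t^2\}\,dt=4s$, the bound follows.

For (9), the event $|a_{ij}+b_{ij}|\le t$ implies that $|a_{ij}+b_{ij}^0|\le2t$ or $|b_{ij}-b_{ij}^0|>t$. Given $\zeta$, the first alternative is a slab $|v^\top x_i|\le2t$ with $\|v\|\ge\|u_j^*\|$, and it contributes at most $Ct$. Under the second alternative, $Y_i>\theta^{-1/2}$ and $|a_{ij}|\le|b_{ij}|+t\le2sY_i$. By (8), it contributes at most $Cs\sqrt\theta\le Ct$. ∎

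### C. The remainder

We expand $G$ around $U^*+\hat h$. Define
$$R=G(U^*+\hat h)-G(U^*)-J\hat h,\qquad D=J(U^*+\hat h)-J,$$
$$Q(\delta)=G(U^*+\hat h+\delta)-G(U^*+\hat h)-(J+D)\delta.$$
These depend on $(X,\zeta)$ but not on $g$. Put
$$W(\tau)=\sup_{\|\delta\|\le\tau/L}\big\{|\langle\mathbf e,Q(\delta)\rangle|-\eta m\|\delta\|^2\big\}\ge0.$$

**Lemma 5.** *If $\tau\ge s\sqrt\theta$, then $\mathbb E_*W(\tau)\le Cms^2\tau^p/\eta$.*

*Proof.* Condition on $(X,\zeta)$ in $\mathcal B$. The supremum is convex in $\mathbf e$, and $\mathbf e=\mathbb E[\nu g\mid(I-P)g]$. By Jensen's inequality we may replace $\mathbf e$ by $\nu g$.

Both $Q(\delta)$ and $\|\delta\|^2$ are sums over the nodes. It therefore suffices to fix $j$ and bound the mean of
$$\sup_{\|v\|\le\tau/L}\Big\{\nu\Big|\sum_ig_i\phi_i(x_i^\top v)\Big|-\eta m\|v\|^2\Big\},\tag{10}$$
where $\hat a_i=a_{ij}+b_{ij}$ and $\phi_i(t)=q(\hat a_i+t)-q(\hat a_i)-q'(\hat a_i)t$.

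We split $\phi_i=\phi_i^{(1)}+\phi_i^{(2)}$ in a way that depends on $|g_i|$ but not on the sign of $g_i$. The first part will vanish at zero and be $\ell_i$-Lipschitz, and we will have
$$|g_i\phi_i^{(2)}(t)|\le\frac{t^2}\tau\mathbf 1\{|t|>\tau\},\qquad \mathbb E_*\big[g_i^2\ell_i^2\|x_i\|^2\big]\le Cd\tau^p.\tag{11}$$

*ReLU.* Here $\phi_i$ is $1$-Lipschitz and vanishes for $|t|\le|\hat a_i|$. If $|\hat a_i|\le\tau(1+|g_i|)$, take $\phi_i^{(1)}=\phi_i$ and $\ell_i=1$. Otherwise take $\phi_i^{(1)}=0$ and $\ell_i=0$. In the latter case $|\phi_i(t)|\le t^2\mathbf 1\{|t|>\tau\}/|\hat a_i|$, which gives the first bound in (11). The second follows by conditioning on $g_i$ and applying (9) with $t=\tau(1+|g_i|)$.

*Sigmoid.* Here $|\phi_i'(t)|\le\min\{1,|t|\}$. If $|g_i|>1/\tau$, take $\phi_i^{(1)}=\phi_i$ and $\ell_i=1$. Otherwise let $\phi_i^{(1)}$ be $\phi_i$ composed with the projection onto $[-\tau,\tau]$, and take $\ell_i=\tau$. The first bound in (11) follows by integrating $\phi_i'$. The second follows from $\ell_i\le\tau(1+|g_i|)$.

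For $\|v\|\le\tau/L$, Lemma 2(a) and (11) give
$$\nu\sum_i|g_i\phi_i^{(2)}(x_i^\top v)|\le\frac{\nu dL^2}\tau\|v\|^2\le\beta^{1/4}L^2m\|v\|^2\le\frac{\eta m}2\|v\|^2.$$
So the second parts use at most half of the penalty in (10).

For the first parts, condition also on all $|g_i|$. Bound the supremum with the absolute value by the sum of the two one-sided suprema, which are nonnegative. By (F3), each has conditional mean at most
$$\mathbb E\sup_v\Big\{\nu\sum_i\varepsilon_i|g_i|\ell_i\,x_i^\top v-\frac{\eta m}2\|v\|^2\Big\}\le\frac{\nu^2}{2\eta m}\sum_ig_i^2\ell_i^2\|x_i\|^2.$$
The result follows from (11) and $\nu^2d=ms^2$. ∎

### D. The leading term

Let $K=J(J^\top J)^{-1}D^\top$. On $\mathcal B$ we have $\|K\|_{\rm op}\le C$.

**Lemma 6.** *We have $\mathbb E_*(\|K\mathbf e\|^2+\|R\|^2)\le C\nu^2\Lambda$ and*
$$\mathbb E_*\Big|\,\|K\mathbf e-PR\|^2-\|R\|^2-\kappa\nu^2\Lambda\Big|\le C\nu^2\big(\eta\Lambda+\sqrt\Lambda\big).$$

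*Proof.* Write $F\approx F'$ when $\mathbb E_*|F-F'|\le C\nu^2(\eta\Lambda+\sqrt\Lambda)$.

*Step 1: independent substitutes.* The rows of $D$ are $(z_i\otimes x_i)^\top$, where $z_i=q'(a_i+b_i)-q'(a_i)$. The entries of $R$ are
$$R_i=\sum_j\big[q(a_{ij}+b_{ij})-q(a_{ij})-q'(a_{ij})b_{ij}\big].$$
For the ReLU, define $z_i^0$ and $R_i^0$ by replacing $b_i$ with $b_i^0$, and put $\rho_i=\sum_j\mathbf 1\{|a_{ij}|\le2sY_i\}$. For the sigmoid, put
$$z_{ij}^0=q''(a_{ij})b_{ij}^0,\qquad R_i^0=\tfrac12\sum_jq''(a_{ij})(b_{ij}^0)^2,\qquad \rho_i=sY_i.$$
In both cases $\mathbb E_*[Y_i^n\rho_i^2]\le C_ns^p$ by (8), and
$$\|z_i\|+\|z_i^0\|\le C\rho_i,\qquad |R_i|+|R_i^0|\le CsY_i\rho_i,\qquad |R_i-R_i^0|\le C\theta sY_i^2\rho_i.\tag{12}$$
For the ReLU, these hold because the terms for node $j$ vanish unless $|a_{ij}|\le sY_i$, and each summand of $R_i$ is $1$-Lipschitz in $b_{ij}$. For the sigmoid they follow from Taylor's formula, which also gives $\|z_i-z_i^0\|\le C\theta sY_i^2$.

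For the ReLU, $z_{ij}\ne z_{ij}^0$ implies $|a_{ij}+b_{ij}|\le s\theta Y_i$ and $|a_{ij}|\le2sY_i$. Use (9) when $Y_i\le\theta^{-1/2}$ and (8) otherwise. Thus, for both activations,
$$\mathbb E_*\big[\|z_i-z_i^0\|^2+s^{-2}(R_i-R_i^0)^2\big]\le C\sqrt\theta\,s^p.\tag{13}$$

*Step 2: averaging over $g$.* By Lemma 2(b) and (6),
$$\nu^2\|K\|_F^2=\nu^2\sum_i(z_i\otimes x_i)^\top(J^\top J)^{-1}(z_i\otimes x_i)=s^2\sum_i\big[z_i^\top\Sigma z_i+O(\theta Y_i^2\rho_i^2)\big].\tag{14}$$
With (12), this gives $\mathbb E_*(\nu^2\|K\|_F^2+\|R\|^2)\le C\nu^2\Lambda$, and hence the first assertion.

Given $(X,\zeta)$, the Gaussian quadratic form $\|K\mathbf e-PR\|^2$ has variance at most $C\nu^2(\nu^2\|K\|_F^2+\|R\|^2)$. We may therefore replace it by its conditional mean:
$$\|K\mathbf e-PR\|^2\approx\nu^2\|K\|_F^2-\nu^2\|KP\|_F^2+\|PR\|^2.\tag{15}$$
By (12)–(14) and Cauchy–Schwarz,
$$\nu^2\|K\|_F^2-\|R\|^2\approx\sum_i\big[s^2z_i^{0\top}\Sigma z_i^0-(R_i^0)^2\big].$$
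The summands are i.i.d. with second moment at most $Cs^{4+p}$. Their sum has standard deviation at most $Cs^2\sqrt{ms^p}\le C\nu^2\sqrt\Lambda$. Hence
$$\nu^2\|K\|_F^2-\|R\|^2\approx m\,\mathbb E\big[s^2z_1^{0\top}\Sigma z_1^0-(R_1^0)^2\big].\tag{16}$$

*Step 3: the ReLU.* The vector $R$ and the rows of $D$ are supported on $S=S(\hat h)$. By Lemma 2(b,c), the rows of $P$ indexed by $S$ form a matrix of operator norm at most $C\beta^{1/6}$. Therefore $\nu^2\|KP\|_F^2\approx0$ and $\|PR\|^2\approx0$.

It remains to evaluate (16). Node $j$ contributes only when $a_{1j}$ lies between $0$ and $-b_{1j}^0$. In that case $|z_{1j}^0|=1$, and its contribution to $R_1^0$ is $|a_{1j}+b_{1j}^0|$. The density of $a_{1j}$ at $t$ is $(2\pi\Gamma_{jj})^{-1/2}+O(t^2)$. Products involving two different nodes contribute $O(s^4)$, because the joint density of their pre-activations is bounded. Thus
$$s^2\,\mathbb E[z_1^{0\top}\Sigma z_1^0]=\sum_j\frac{s^2\Sigma_{jj}\,\mathbb E|b_{1j}^0|}{\sqrt{2\pi\Gamma_{jj}}}+O(s^4)=3\kappa s^3+O(s^4),$$
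$$\mathbb E(R_1^0)^2=\sum_j\frac{\mathbb E|b_{1j}^0|^3}{3\sqrt{2\pi\Gamma_{jj}}}+O(s^4)=2\kappa s^3+O(s^4).$$
Here we used the absolute normal moments $\sqrt{2/\pi}$ and $2\sqrt{2/\pi}$ of orders one and three. Substitution in (15) and (16) proves the lemma for the ReLU.

*Step 4: the sigmoid.* By the Gaussian fourth moment formula, the right side of (16) equals
$$ms^4\Big(\tfrac12\sum_{j,l}B_{jl}\Sigma_{jl}^2-\mathbb E\psi(a)^2\Big).\tag{17}$$

We next show that $\nu^2\|KP\|_F^2\approx0$. Let $D^0$ have rows $(z_i^0\otimes x_i)^\top$. By Step 1, $\mathbb E_*\|D-D^0\|_F^2\le Cmd\theta^2s^2$. Given $\zeta$,
$$J^\top D^0=\sum_i(w_iz_i^{0\top})\otimes(x_ix_i^\top)$$
is an i.i.d. sum whose entries have total variance at most $Cmd^2s^2$. Each $d\times d$ block $H$ of the mean of one summand has operator norm at most $Cs$. The symmetry $\Pi x_i\mapsto-\Pi x_i$ gives $\Pi H\Pi=0$, so $H$ has rank at most $2r$. Since $\|KP\|_F\le C\|J^\top D\|_F/m$, we obtain
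$$\mathbb E_*\|KP\|_F^2\le Cs^2(d\theta^2+d^2/m+1)\le C\theta^2\Lambda.$$

Finally, $\|PR\|^2\approx\|PR^0\|^2$ by (12) and (13). Given $\zeta$, the vector $J^\top R^0=\sum_i(w_i\otimes x_i)R_i^0$ is an i.i.d. sum with total variance at most $Cmds^4$. By the same symmetry, its mean is $ms^2v$, where $v=\mathbb E[(w_1\otimes x_1)\psi(a_1)]$ and $\|v\|\le C$. Lemma 2(b) now gives
$$\|PR\|^2\approx ms^4\,v^\top M^{-1}v.$$
The number $v^\top M^{-1}v$ is the squared $L^2$ norm of the projection of $\psi(a_1)$ onto the span of the coordinates of $w_1\otimes x_1$. Since $\Pi x_1$ is centered and independent of $a_1$, this is its projection onto the span of the functions $q'(a_{1j})a_{1l}$. Adding this term to (17) gives $\kappa ms^4$, by (4). ∎

### E. Proofs of the main results

**Proof of Theorem III.1.** The rank statement follows from Lemma 2(b). Work on the intersection of $\mathcal B$ with the event of Lemma 3.

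At $U=U^*+\hat h+\delta$, the residual vector is $\mathbf e-J\delta-R-V(\delta)$, where $V(\delta)=D\delta+Q(\delta)$. Since $J^\top\mathbf e=0$, we have $\nu^2\Delta=\max_\delta\Psi(\delta)$, where
$$\Psi(\delta)=2\langle\mathbf e,R+V(\delta)\rangle-\|J\delta+R+V(\delta)\|^2.$$
By Lemma 3, some maximizer $\hat\delta$ satisfies $\|\hat\delta\|\le C_1s$, with $C_1\ge1$. For $\|\delta\|\le C_1s$, Lemma 2(c) gives
$$\|V(\delta)\|=\Big\|\int_0^1\big(J(U^*+\hat h+t\delta)-J\big)\delta\,dt\Big\|\le\eta\sqrt m\,\|\delta\|.$$

We compare $\Psi$ with the quadratic function
$$\Psi_0(\delta)=2\langle\mathbf e,R+D\delta\rangle-\|J\delta+R\|^2.$$
Its maximizer $\delta_0$ satisfies $J\delta_0=K\mathbf e-PR$, and
$$\Psi_0(\delta)=\Psi_0(\delta_0)-\|J(\delta-\delta_0)\|^2,\qquad \Psi_0(\delta_0)=2\langle\mathbf e,R\rangle+\|J\delta_0\|^2-\|R\|^2.$$
For $\|\delta\|\le\tau/L\le C_1s$, the bound on $V$ and the definition of $W$ imply
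$$|\Psi(\delta)-\Psi_0(\delta)|\le2W(\tau)+C\eta\big(\|J\delta\|^2+\|R\|^2\big).\tag{18}$$
Put $\Xi=\|J\delta_0\|^2+\|R\|^2$, so that $\mathbb E_*\Xi\le C\nu^2\Lambda$ by Lemma 6. Since $\eta$ is small, (18) gives, for the same $\delta$,
$$\Psi(\delta)\le\Psi_0(\delta_0)-\tfrac12\|J(\delta-\delta_0)\|^2+2W(\tau)+C\eta\,\Xi.\tag{19}$$

We apply (19) at two scales, $\tau_1=C_1Ls$ and $\tau_2=\eta^2s$. Both are at least $s\sqrt\theta$, so Lemma 5 applies to them.

At scale $\tau_1$, combine (19) with $\Psi(\hat\delta)\ge\Psi(0)=2\langle\mathbf e,R\rangle-\|R\|^2$ to obtain
$$m\max\{\|\hat\delta\|^2,\|\delta_0\|^2\}\le C_2\big(\Xi+W(\tau_1)\big).$$
Let $\mathcal E$ be the part of the current event on which the right side is at most $m(\tau_2/L)^2$. By Lemma 5 and Markov's inequality, the probability removed is at most
$$Cs^pL^{p+2}\eta^{-5}\le CsL^4\beta^{-5/24}\le C\sqrt s,$$
where the last step uses $\sqrt s\le\sqrt\sigma\,\beta^{1/4}$.

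On $\mathcal E$, both $\hat\delta$ and $\delta_0$ have norm at most $\tau_2/L$. Apply (19) at $\hat\delta$ for an upper bound and (18) at $\delta_0$ for a lower bound. This yields
$$|\nu^2\Delta-\Psi_0(\delta_0)|\le2W(\tau_2)+C\eta\,\Xi.$$
By Lemmas 5 and 6, the right side has $\mathbb E_*$-mean at most $C\eta\nu^2\Lambda$. Also,
$$\mathbb E_*|\langle\mathbf e,R\rangle|\le\nu\,\mathbb E_*\|R\|\le C\nu^2\sqrt\Lambda.$$
The formula for $\Psi_0(\delta_0)$ and Lemma 6 now give (5). ∎

**Proof of Theorem III.2.** Let $(T,k)$ be either $(T_N,m-dr)$ or $(T_N'-T_N,dr)$. By (2),
$$\frac{T-k}{\sqrt{2k}}=Z_k\mp\frac\Delta{\sqrt{2k}},\tag{20}$$
where $Z_k$ converges in law to $\mathcal N(0,1)$ and the minus sign belongs to $T_N$. The statistic $T$ is calibrated if and only if the left side has this same limit. Each of the four stated conditions is equivalent to $\Lambda/\sqrt k\to0$ for the relevant $p$ and $k$.

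Note that $\Lambda/\sqrt k\ge\Lambda/\sqrt m\ge\sqrt d\,s^{p+1}/\sigma$. So whenever $\Lambda/\sqrt k$ is bounded, we have $s\to0$ and $\mathbb P(\mathcal E)\to1$. If $\Lambda/\sqrt k\to0$, then (5) gives $\Delta/\sqrt k\to0$ in probability. This proves sufficiency.

For necessity let $\kappa\ne0$, and pass to a subsequence along which $\mu=\kappa\Lambda/\sqrt{2k}$ has a nonzero limit $\mu_\infty$, possibly infinite. Then $\Lambda\to\infty$. If $C_0$ is large enough, Theorem III.1 gives, eventually,
$$\mathbb P(\mathcal E^c)\le\tfrac14,\qquad \mathbb E\big[\,|\Delta/\sqrt{2k}-\mu|\,\mathbf 1_{\mathcal E}\big]\le|\mu|/8.$$

If $\mu_\infty$ is infinite, then $|\Delta|/\sqrt{2k}\ge|\mu|/2$ with probability at least $1/2$. Hence (20) is not tight.

If $\mu_\infty$ is finite, then $\mathbb P(\mathcal E)\to1$ and the pair $(Z_k,\Delta/\sqrt{2k})$ is tight. By Fatou's lemma, any subsequential limit $(Z_\infty,\Delta_\infty)$ satisfies $\mathbb E|\Delta_\infty-\mu_\infty|\le|\mu_\infty|/8$. Thus $Z_\infty\mp\Delta_\infty$ has nonzero mean and is not standard normal. ∎

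**Proof of Proposition IV.1.** Here $\eta\to0$ and $s\to0$, so Theorem III.1 gives
$$\Delta=\kappa\Lambda+o_P(\Lambda)+O_P(\sqrt\Lambda).\tag{21}$$
The ratio $\Lambda/\sqrt{2k}$ tends to $\lambda/\sqrt2$ in case (i) and to $\lambda/\sqrt{2r}$ in case (ii). Both statements follow from (20) and (21). The constant (3) is continuous in $\Gamma$ and invariant under permutations of the nodes. Hence $\hat\kappa\to\kappa$ in probability by Lemma 3, which gives (iii). ∎

**Proof of Proposition IV.2.** Put $k=m-dr$. We have $\epsilon\to0$ and $\Lambda\gg\sqrt m$. The noncentrality parameter equals
$$\epsilon k\,(1+o_P(1))=\tfrac12\kappa\Lambda\,(1+o_P(1)).$$
It dominates $\sqrt k$, so the predicted power tends to one in probability.

The data follow (1) with $\nu^2$ replaced by $(1+\epsilon)\nu^2$. Apply (21) to that model, taking $2\sigma$ and $4N/(1+\epsilon)$ in place of $\sigma$ and $N$. Returning to the original normalization gives
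$$T_N=(1+\epsilon)\big(k-\kappa\Lambda+o_P(\Lambda)\big)=k-\tfrac12\kappa\Lambda+o_P(\Lambda).$$
The critical value is $k+O(\sqrt k)$, so the rejection probability tends to zero. ∎
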